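\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sspa}{\mathbb{S}}
\newcommand{\aspa}{\mathbb{A}}
\newcommand{\veS}{\bm{S}}
\newcommand{\pibs}{{\bar\pi^*}}
\newcommand{\rsp}{r_{\mathrm{sp}}}
\newcommand{\rrel}{R^{\mathrm{rel}}}
\newcommand{\rcell}{R^{\mathrm{cell}}}
\newcommand{\rsteer}{R^{\mathrm{steer}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\tmeet}{\tau_{\mathrm{meet}}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\tv}[1]{\lVert#1\rVert_{\mathrm{TV}}}

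\title{Unichain, Aperiodicity and Fast Mixing are Unnecessary for\\ $O(1/\sqrt N)$ Optimality of Average-Reward Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time restless bandits with $N$ arms under the long-run average reward. Hong, Xie, Chen and Wang proved an $O(1/\sqrt N)$ optimality gap when the optimal single-armed policy induces an aperiodic unichain. Their constant is polynomial in the number of states and in a mixing parameter. We strengthen this theorem in two ways. First, we show that the gap of their ID policy is $O(\sqrt{\log\tau/N})$, where $\tau$ is the mixing time, with no dependence on the number of states. The bound is sharp, including its leading constant. Second, we give a policy with an $O(1/\sqrt N)$ gap for all weakly communicating arms, periodic or not. For arbitrary finite arms we prove a dichotomy, decidable in polynomial time: either the LP bound is attained within $O(1/\sqrt N)$ from every initial state, or every policy misses it by a constant from some initial state.

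\medskip\noindent\textbf{Keywords:} restless bandits; average reward; mixing time; periodic and multichain MDPs.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a restless bandit (RB) problem \cite{Whittle}, a decision maker controls $N$ copies of a two-action Markov decision process (MDP), called arms. Exactly $\alpha N$ of them must be activated in each time step, and the aim is to maximize the long-run average reward per arm. Dynamic programming is impractical for large systems. One therefore looks for simple policies whose \emph{optimality gap}, the shortfall from the best achievable reward, vanishes as $N\to\infty$. The usual benchmark is a linear program (LP) in which the budget has to hold only on average.

The classical guarantees for index and priority policies require a global attractor property \cite{WW,Verloop}. Hong, Xie, Chen and Wang \cite{HXCW} removed this requirement. Assuming only that the single-armed policy obtained from the LP induces an aperiodic unichain, they bounded the gaps of their set-expansion policy and their ID policy by
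\begin{equation}\label{eq:old}
\frac{256\,r_{\max}\lambda_W^{2}|\sspa|^{2}}{\beta^{2}\sqrt N}
\qquad\text{and}\qquad
\frac{684\,r_{\max}\lambda_W^{5/2}|\sspa|^{3/2}}{\beta^{3}\sqrt N},
\end{equation}
respectively. Here $\sspa$ is the state space of an arm, $r_{\max}$ bounds the rewards, $\beta=\min\{\alpha,1-\alpha\}$, and $\lambda_W$ measures how slowly the chain mixes.

This theorem has two limitations. The bounds \eqref{eq:old} say nothing until $N$ exceeds a high power of $\lambda_W$ and $|\sspa|$; improving this dependence is posed as an open problem in \cite{HXCW}. Also, the assumption can fail for a communicating MDP with two states. Later work has weakened the assumption \cite{Yan,GA}, but gives no rate. That work also aims at the LP value, which may be unattainable when the arms are periodic. This leaves the following question: \emph{Which structure does an $O(1/\sqrt N)$ optimality gap actually require, and how much does slow mixing cost?}

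\subsection{Our contributions}

\paragraph{Answer to the question.}
Under the assumption of \cite{HXCW}, we show that the gap of the ID policy is at most
\begin{equation}\label{eq:eps}
\varepsilon_N(\tau)\triangleq\rsp\sqrt{\frac{1-\beta}{\beta N}}\Big(\sqrt{2\ln(\tau/\beta)}+4\Big)
\end{equation}
for every $N$ (Theorem~\ref{thm:id}). Here $\rsp=\max r-\min r$, and $\tau$ is at most twice the mixing time. The number of states does not appear. As $\tau\to\infty$, the leading term is sharp for the ID policy, and in the worst case no policy comes closer to the LP value (Theorem~\ref{thm:lower}).

We then drop the assumption. For an arbitrary finite MDP, we give a necessary and sufficient condition for the LP value to be asymptotically attainable from all initial states. Whenever it is attainable, it is attainable at rate $O(1/\sqrt N)$, with a constant that is logarithmic in the transition probabilities (Theorem~\ref{thm:dichotomy}). For weakly communicating arms we obtain an $O(1/\sqrt N)$ gap even when the LP value is unattainable (Theorem~\ref{thm:wc}). The logarithmic bound also extends to heterogeneous arms with several actions and constraints (Theorem~\ref{thm:wcmdp}).

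\paragraph{Policy design.}
Our new policy, the \emph{rendezvous policy}, gives each arm a simulated partner that follows an optimal periodic plan. The arm takes random actions until it meets its partner, and copies it from then on. Conflicts over the budget are settled by ID.

\paragraph{Proof techniques.}
We use no Lyapunov function. When conflicts are settled by ID, the times at which an arm is overruled depend only on the arms before it. So each arm faces interference that is independent of its own randomness. Exposing whole trajectories one arm at a time yields a martingale indexed by IDs, and a first-crossing argument then bounds the number of disturbed arms. We state the outcome as a meta-theorem.

\subsection{Paper organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the problem and its relaxations. Section~\ref{sec:results} presents the policies and their guarantees. Section~\ref{sec:meta} proves the meta-theorem, which Sections~\ref{sec:pf-id} and \ref{sec:pf-rv} apply to the two policies. Section~\ref{sec:conclusion} lists what remains open. The appendices contain the remaining proofs.

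\section{Related work}\label{sec:related}

\paragraph{Conditions for asymptotic optimality.}
Weber and Weiss \cite{WW} and Verloop \cite{Verloop} obtain $o(1)$ gaps under unichain and global attractor assumptions. The rate $O(1/\sqrt N)$ is known under a synchronization assumption \cite{FTVA} and under the aperiodic unichain assumption \cite{HXCW}. Gast and Narasimha \cite{GN} obtain it for model predictive control under a mixing assumption, up to a planning error. The weakest conditions we know of are those of Yan \cite{Yan} and of Goldsztajn and Avrachenkov \cite{GA}, and both give $o(1)$ gaps. Yan assumes that an optimal stationary point is reachable in a deterministic control problem. Goldsztajn and Avrachenkov characterize when a continuous fluid control can make such a point globally attracting. They show that it suffices to have some aperiodic unichain policy whose recurrent class contains the support of the LP solution. The condition in Theorem~\ref{thm:dichotomy} is necessary, so it follows from any hypothesis that makes the LP value attainable from all initial states in our model.

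\paragraph{Smaller optimality gap orders.}
Exponentially small gaps are possible under non-degeneracy together with global \cite{GGY} or local \cite{Exp} stability. Analogous conditions give $O(1/N)$ for weakly coupled MDPs \cite{OneOverN}. For a fixed finite horizon, $\widetilde O(1/N)$ has been achieved in degenerate problems \cite{YWY}. These results need additional assumptions or concern another criterion, and ours do not supersede them.

\paragraph{Generalizations.}
Zhang, Hong and Wang \cite{ZHW} extend the ID policy to fully heterogeneous weakly coupled MDPs. They prove an $O(1/\sqrt N)$ gap whose constant is polynomial in the mixing time. Theorem~\ref{thm:wcmdp} treats the same model.

\paragraph{Ideas taken from earlier work.}
The ID policy, the picture of a growing set of undisturbed arms, and the use of a meta-theorem come from \cite{HXCW}. Simulated arms, and their coupling with real arms, come from \cite{FTVA}; there, an arm that is out of step keeps copying the simulated actions, which is why a synchronization assumption is needed. Steering the unaligned part of the population by an auxiliary policy appears at the fluid level in \cite{Yan,GA}. Reordering IDs to even out budget use is due to \cite{ZHW}. Hitting times of moving targets are studied in \cite{SW}.

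\section{Problem setup}\label{sec:setup}

\subsection{Restless bandit problem}
Each arm is an MDP $(\sspa,\aspa,P,r)$ with known parameters, where $\sspa$ is finite and $\aspa=\{0,1\}$. The arms have IDs $i\in[N]=\{1,\dots,N\}$. At time $t$, arm $i$ has state $S_t(i)$ and takes action $A_t(i)$. Given the states and actions, the arms move independently according to $P$. We require $\sum_iA_t(i)=\alpha N$ for all $t$, where $\alpha\in(0,1)$ and $\alpha N$ is an integer.

Policies may be randomized and history dependent. For a policy $\pi$ and an initial state vector $\veS_0$, let $R^-(\pi,\veS_0)$ and $R^+(\pi,\veS_0)$ be the lower and upper limits, as $T\to\infty$, of
\[
\frac1{NT}\sum_{t=0}^{T-1}\sum_{i\in[N]}\E\,r(S_t(i),A_t(i)).
\]
The optimal reward is $R^*(N,\veS_0)=\sup_\pi R^-(\pi,\veS_0)$. The optimality gap of $\pi$ is $R^*(N,\veS_0)-R^-(\pi,\veS_0)$.

We write $X_t$ for the empirical distribution of the states at time $t$, and $\tv{\cdot}$ for half the $L_1$ norm. For a distribution $y$ on $\sspa\times\aspa$, we write $y(s)=\sum_ay(s,a)$ for its state marginal, $\act(y)=\sum_sy(s,1)$ for its activation probability, and $\langle r,y\rangle$ for its mean reward.

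\subsection{LP relaxation and optimal single-armed policy}
The LP relaxation optimizes over distributions $y$ on $\sspa\times\aspa$:
\begin{equation}\tag{LP}\label{eq:lp}
\rrel=\max\Big\{\langle r,y\rangle:\ \act(y)=\alpha,\quad y(s')=\sum_{s,a}y(s,a)P(s,a,s')\ \ \forall s'\Big\}.
\end{equation}
It satisfies $R^*(N,\veS_0)\le\rrel$; see, e.g., \cite{HXCW}. An optimal solution $y^*$ defines the optimal single-armed policy $\pibs(a|s)=y^*(s,a)/y^*(s)$, taken to be $1/2$ if $y^*(s)=0$. The state marginal $\mu^*$ of $y^*$ is stationary for the induced transition matrix $P_\pibs$. The following is the assumption of \cite{HXCW}. We use it only where stated.

\begin{assumption}[Unichain and aperiodicity]\label{as:unichain}
The matrix $P_\pibs$ has exactly one recurrent class, and this class is aperiodic.
\end{assumption}

Under Assumption~\ref{as:unichain}, define
\[
\tmix=1+\sum_{\ell\ge1}\max_s\tv{P_\pibs^\ell(s,\cdot)-\mu^*}.
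\]
If $t_{\rm mix}$ is the first $\ell\geq1$ at which the summand is at most $1/4$, then the $\ell$-th summand is at most $2^{-\lfloor\ell/t_{\rm mix}\rfloor}$ \cite[Section~4.5]{LP}. Hence $\tmix\le2t_{\rm mix}$.

\subsection{Cells and the periodic relaxation}\label{sec:cells}
Now let the MDP be arbitrary. Put $\bar P(s,s')=\frac12(P(s,0,s')+P(s,1,s'))$. We call the set of recurrent states of $\bar P$ the \emph{core}. Each recurrent class of $\bar P$ splits into cyclic subclasses, which we call \emph{cells}; an aperiodic class is a single cell. Let $\theta$ be the permutation that sends each cell to the next one in its class, and let $d$ be the least common multiple of the periods.

An arm in cell $c$ moves to cell $\theta c$ under either action. So an arm in the core returns to the same cell every $d$ steps, whatever the policy does. The relaxation \eqref{eq:lp} ignores this, and the following one accounts for it.

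A \emph{flow} is a sequence $y=(y_t)_{t\ge0}$ of distributions on $\sspa\times\aspa$ with $y_{t+1}(s')=\sum_{s,a}y_t(s,a)P(s,a,s')$. It induces the policy $\pi^y_t(a|s)=y_t(s,a)/y_t(s)$, again $1/2$ if $y_t(s)=0$. An arm that starts from the state marginal of $y_0$ and follows $\pi^y$ has state-action law $y_t$ at time $t$.

Given a distribution $m$ on the cells, a \emph{plan for $m$} is a flow such that
\[
y_{t+d}=y_t\quad\text{and}\quad\act(y_t)=\alpha\quad\text{for all }t,\qquad y_0(c)=m(c)\quad\text{for every cell }c.
\]
Its value is $\frac1d\sum_{t<d}\langle r,y_t\rangle$. Let $g(m)$ be the largest value of a plan for $m$; this is a linear program. With $\delta_c$ the point mass at $c$, define
\[
\rcell=\min_cg(\delta_c).
\]
If $y$ is a plan for $m$ and $m(c)>0$, let $y^c_t$ be $y_t$ conditioned on the state lying in $\theta^tc$. Since $\theta$ is a permutation, $y_t(\theta^tc)=m(c)$ for all $t$. Thus $y^c$ is a $d$-periodic flow, and $y=\sum_cm(c)y^c$.

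\begin{lemma}[Periodic relaxation]\label{lem:g}
For every finite MDP, the following hold.
\begin{enumerate}
\item[(a)] Every $m$ has a plan, and $g(m)\le\rrel$.
\item[(b)] $|g(m)-g(m')|\le\rsp\tv{m-m'}$.
\item[(c)] Under any policy $\pi$, the limits $m_\infty(c)=\lim_k\E X_{kd}(c)$ exist. If they sum to one, then $R^+(\pi,\veS_0)\le g(m_\infty)$.
\item[(d)] An optimal plan for $\delta_c$ can be found by an LP with at most $2|\sspa|^2$ variables.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:g}. By (a) and (d), $\rcell$ is at most $\rrel$ and can be computed in polynomial time.

\section{Main results: policies and optimality guarantees}\label{sec:results}

\subsection{Algorithmic idea and ID-priority policies}
Our policies share the template in Algorithm~\ref{alg:template}. Each arm has a \emph{local controller}, which proposes an action $\widehat A_t(i)$ using only that arm's own history and private randomness. Proposals are granted in order of ID until the quota of active arms or the quota of passive arms is used up. Exactly $\alpha N$ arms are activated in each step.

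\begin{algorithm}[ht]
\caption{ID-priority policy}\label{alg:template}
\begin{algorithmic}[1]
\For{$t=0,1,2,\dots$}
\For{$i=1,\dots,N$}
\State Obtain the proposal $\widehat A_t(i)$ from the controller of arm $i$
\If{$\sum_{j<i}A_t(j)=\alpha N$} $A_t(i)\gets0$ \Comment{arm $i$ is \emph{forced}}
\ElsIf{$\sum_{j<i}(1-A_t(j))=(1-\alpha)N$} $A_t(i)\gets1$ \Comment{arm $i$ is \emph{forced}}
\Else{} $A_t(i)\gets\widehat A_t(i)$ \Comment{arm $i$ is \emph{free}}
\EndIf
\EndFor
\State Apply the actions and observe the new states
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{ID policy}
With the controllers $\widehat A_t(i)\sim\pibs(\cdot|S_t(i))$, Algorithm~\ref{alg:template} takes the same actions as the ID policy of \cite{HXCW}.

\begin{theorem}[Optimality gap of ID policy]\label{thm:id}
Suppose Assumption~\ref{as:unichain} holds, and let $\pi$ be the ID policy. For all $N$ and $\veS_0$,
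\[
R^*(N,\veS_0)-R^-(\pi,\veS_0)\le\rrel-R^-(\pi,\veS_0)\le\rsp\sqrt{\frac{1-\beta}{\beta N}}\Big(\sqrt{2\ln(\tmix/\beta)}+4\Big).
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]
Lemma~1 of \cite{HXCW} states that $P_\pibs$ shrinks the distance to $\mu^*$ by the factor $1-1/(2\lambda_W)$, in a norm lying between $\lVert\cdot\rVert_2$ and $\lambda_W^{1/2}\lVert\cdot\rVert_2$. The $\ell$-th summand of $\tmix$ is therefore at most $(|\sspa|\lambda_W/2)^{1/2}(1-1/(2\lambda_W))^\ell$, which gives $\tmix\le3|\sspa|^{1/2}\lambda_W^{3/2}$. Up to an absolute constant, Theorem~\ref{thm:id} thus replaces $\lambda_W^{5/2}|\sspa|^{3/2}\beta^{-3}$ by $\sqrt{\beta^{-1}\ln(\lambda_W|\sspa|/\beta)}$.
\end{remark}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Fix a rational $\alpha\in(0,1)$ and $\tau\ge15/\beta$. There are two instances that satisfy Assumption~\ref{as:unichain} with $\rsp=1$ and $\tmix=\tau$, for which the following hold for any initial states.
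\begin{enumerate}
\item[(a)] In the first, which has three states,
\[
\liminf_{N\to\infty}\sqrt N\big(\rrel-R^*(N,\veS_0)\big)\ge\sqrt{\tfrac{1-\beta}\beta}\Big(\sqrt{2\ln(\beta\tau)}-2\Big).
\]
\item[(b)] In the second, which has four states, the ID policy $\pi$ satisfies
\[
\liminf_{N\to\infty}\sqrt N\big(R^*(N,\veS_0)-R^-(\pi,\veS_0)\big)\ge\sqrt{\tfrac{1-\beta}\beta}\Big(\sqrt{2\ln(\beta\tau/2)}-2\Big).
\]
\end{enumerate}
\end{theorem}

For fixed $\alpha$ and $\tmix\to\infty$, the worst-case coefficient of $\rsp/\sqrt N$ is therefore
\[
\sqrt{2\beta^{-1}(1-\beta)\ln\tmix}+O(1).
\]
This holds both for the optimality gap of the ID policy and for the error of the LP relaxation.

\subsection{Rendezvous policy}\label{sec:rv}
We now drop Assumption~\ref{as:unichain}. Consider an arm that starts in cell $c$, and a flow $y$ with $y_0(c)=1$. The \emph{rendezvous controller for $y$} keeps a simulated state $\widetilde S_t$, with $\widetilde S_0$ drawn from the state marginal of $y_0$. At time $t$ it does the following.
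\begin{enumerate}
\item Draw $\widetilde A_t\sim\pi_t^y(\cdot|\widetilde S_t)$.
\item If $S_t=\widetilde S_t$, propose $\widetilde A_t$. Otherwise propose the outcome of a fair coin.
\item If $(S_t,A_t)=(\widetilde S_t,\widetilde A_t)$, set $\widetilde S_{t+1}=S_{t+1}$. Otherwise draw $\widetilde S_{t+1}\sim P(\widetilde S_t,\widetilde A_t,\cdot)$ independently.
\end{enumerate}

The simulated arm has the right law from the start, so it never needs to mix. What matters is how long the real arm takes to find it. Let $(\xi_j)$ be a Markov chain with matrix $\bar P$. Set $\rho_{\rm meet}(0)=1$ and
\[
\rho_{\rm meet}(\ell)=\max\Prob(\xi_1\ne v_1,\dots,\xi_\ell\ne v_\ell\mid\xi_0=s),\qquad\tmeet=\sum_{\ell\ge0}\rho_{\rm meet}(\ell).
\]
The maximum is over cells $c$, states $s\in c$ and deterministic targets $v_j\in\theta^jc$. Let $p$ be the smallest positive entry of $\bar P$. Lemma~\ref{lem:meet} below shows that every finite MDP satisfies
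\begin{equation}\label{eq:meet}
\tmeet\le2|\sspa|^2p^{-|\sspa|^2},\qquad\text{and hence}\qquad\varepsilon_N(\tmeet)=O\bigg(\rsp|\sspa|\sqrt{\frac{\ln(1/(p\beta))}{\beta N}}\bigg),
\end{equation}
with an absolute implied constant.

Algorithm~\ref{alg:rv} defines the policy in a \emph{basic} and a \emph{tuned} version. To \emph{interleave} groups of arms means to give the $j$-th arm of a group of size $n$ the key $(j-\frac12)/n$, and to reassign IDs in increasing order of keys, breaking ties arbitrarily.

\begin{algorithm}[ht]
\caption{Rendezvous policy}\label{alg:rv}
\begin{algorithmic}[1]
\State \emph{Tuned version only:} if some arm starts outside the core, run the steering stage
\State Activate uniformly random sets of $\alpha N$ arms until the time is a multiple of $d$ and all arms are in the core; let $M$ be the empirical distribution of their cells\label{ln:entry}
\State \emph{Basic version:} give each arm in cell $c$ an optimal plan for $\delta_c$
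\State \emph{Tuned version:} find an optimal plan $y$ for $M$, give each arm in cell $c$ the flow $y^c$, and interleave the arms by cell
\State Reset the clock and run Algorithm~\ref{alg:template} with the rendezvous controllers for these flows
\end{algorithmic}
\end{algorithm}

The basic version solves at most $|\sspa|$ LPs of polynomial size, and then draws $O(N)$ samples per step.

\begin{theorem}[Dichotomy for arbitrary arms]\label{thm:dichotomy}
Consider any finite single-armed MDP, and let $\pi$ be the basic rendezvous policy. For every $N$,
\[
\rcell-\varepsilon_N(\tmeet)\le\min_{\veS_0}R^-(\pi,\veS_0)\le\min_{\veS_0}R^*(N,\veS_0)\le\rcell.
\]
Consequently, exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\rcell=\rrel$, and $R^*(N,\veS_0)-R^-(\pi,\veS_0)\le\rrel-R^-(\pi,\veS_0)\le\varepsilon_N(\tmeet)$ for all $N$ and $\veS_0$.
\item[(ii)] $\rcell<\rrel$, and for every $N$ some $\veS_0$ has $\rrel-R^*(N,\veS_0)\ge\rrel-\rcell$.
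\end{enumerate}
\end{theorem}

\begin{remark}
Suppose, as in \cite{GA}, that some stationary policy induces an aperiodic unichain whose recurrent class contains the support of $\mu^*$. Assumption~\ref{as:unichain} is a special case. Each recurrent class of $\bar P$ is closed under that policy, so there is only one, and its period must be $1$. There is then a single cell, and the constant flow $y^*$ is a plan, so (i) holds. Case (i) is strictly more general. For example, it holds for two disjoint copies of such an MDP, where no policy is unichain.
\end{remark}

In case (ii), \eqref{eq:lp} is the wrong benchmark. An example is the periodic two-state MDP used in \cite{HXCW} to show the role of aperiodicity, where $\rcell=\frac12$ and $\rrel=1$. The tuned version competes with $R^*(N,\veS_0)$ itself. For arms that start outside the core it needs one assumption.

\begin{assumption}[Transience outside the core]\label{as:transient}
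Every state outside the core is transient under every stationary single-armed policy.
\end{assumption}

An MDP is \emph{weakly communicating} if its states split into a closed set of mutually accessible states and a set of states that are transient under every policy \cite[Section~8.3]{Puterman}. The first set is then the core, so Assumption~\ref{as:transient} holds. The assumption also allows several closed classes with arbitrary periods.

\paragraph{Steering stage.}
Under Assumption~\ref{as:transient}, there is a multiple $H$ of $d$ such that an arm enters the core within $H$ steps with probability at least $1/2$, whatever its state and actions (Appendix~\ref{app:g}). Let $T=H\lceil\log_2N\rceil$. For a distribution $x$ on $\sspa$, let $m[x]$ be the induced distribution on cells, with all mass outside the core assigned to one fixed cell. Solve
\begin{equation}\label{eq:steer}
\rsteer=\max\big\{g(m[x_T]):\ y\text{ is a flow},\ x_0=X_0,\ \act(y_t)=\alpha\ \ \forall t<T\big\},
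\end{equation}
where $x_t$ is the state marginal of $y_t$. Since $m$ enters the definition of a plan linearly, this is an LP with $O((T+d)|\sspa|)$ variables. The steering stage interleaves the arms by initial state and runs Algorithm~\ref{alg:template} for $T$ steps. The proposals are $\widehat A_t(i)\sim\pi^y_t(\cdot|S_t(i))$, where $y$ is optimal in \eqref{eq:steer}.

\begin{theorem}[Optimality gap without aperiodicity]\label{thm:wc}
Let $\pi$ be the tuned rendezvous policy.
\begin{enumerate}
\item[(a)] For any finite MDP, any $N$, and any $\veS_0$ with all arms in the core,
\[
R^*(N,\veS_0)-R^-(\pi,\veS_0)\le\varepsilon_N(\tmeet)+\frac{2\rsp|\sspa|}{\beta N}.
\]
If the MDP is communicating, this covers every $\veS_0$.
\item[(b)] Under Assumption~\ref{as:transient}, and in particular for every weakly communicating MDP, there is a constant $C$ depending only on the MDP and $\alpha$ such that, for all $N$ and $\veS_0$,
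\[
R^*(N,\veS_0)-R^-(\pi,\veS_0)\le C/\sqrt N.
\]
\end{enumerate}
\end{theorem}

The LPs of the tuned version grow at most logarithmically with $N$. Their size depends on $d$, which is at most $|\sspa|$ for weakly communicating arms. In part (b), their size and the constant $C$ also depend on $H$. In general, $d$ and $H$ can be exponential in the size of the MDP.

\subsection{Alternative formulation with inequality budget constraints}\label{sec:wcmdp}
In the model of \cite{ZHW}, each arm $i$ has its own finite MDP, with any number of actions and with reward span at most $\rsp$. It has costs $\kappa_{i,j}(s,a)\in[0,1]$ for $j\in[J]$, where $\kappa_{i,j}(s,0)=0$. The constraints are $\sum_i\kappa_{i,j}(S_t(i),A_t(i))\le\alpha_jN$ for all $j$ and $t$. In this model we put $\beta=\min_j\alpha_j\in(0,1]$.

The LP relaxation chooses a stationary state-action distribution $y_i^*$ for each arm and imposes the constraints in expectation. Its value bounds $R^*(N,\veS_0)$ from above \cite[Lemma~1]{ZHW}. Let $\bar\pi^*_i$ be the policy induced by $y^*_i$. Order the arms so that
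\begin{equation}\label{eq:steinitz}
\sum_{i\le n}\langle\kappa_{i,j},y_i^*\rangle\le\alpha_jn+J\qquad\text{for all }n\text{ and }j;
\end{equation}
Appendix~\ref{app:wcmdp} shows that this is possible. In each step, arm $i$ is free to follow $\bar\pi_i^*$ if the arms before it have left at least one unit of every budget. Otherwise it is forced to take action $0$.

\begin{theorem}[Heterogeneous weakly coupled MDPs]\label{thm:wcmdp}
Suppose each $\bar\pi_i^*$ induces an aperiodic unichain with $\tmix\le\tau$. For all $N$ and $\veS_0$, this policy has optimality gap at most
\[
\rsp\bigg(\frac{\sqrt{2\ln(J\tau/\beta)}+5}{2\beta\sqrt N}+\frac{J+1}{\beta N}\bigg).
\]
\end{theorem}

\section{A meta-theorem for ID-priority policies and the proof}\label{sec:meta}

\subsection{Meta-theorem}
A \emph{schedule} is a sequence $o=(o_t)_{t\geq0}$ with values in $\{\mathrm{free},0,1\}$. An arm \emph{run under $o$} executes its controller's proposal if $o_t=\mathrm{free}$, and executes $o_t$ otherwise. The \emph{age} $L_t(o)$ is the largest $\ell\in\{0,\dots,t\}$ such that $o_u=\mathrm{free}$ for all $t-\ell\le u<t$.

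Fix the initial states and the controllers, and fix deterministic target distributions $y_{i,t}$ on $\sspa\times\aspa$. The first condition concerns one arm at a time. The second concerns only the targets.

\begin{condition}[Recovery]\label{cond:recovery}
There is a non-increasing function $\rho\geq0$ with $\rho(0)=1$ and $\sum_{\ell\ge0}\rho(\ell)\le\tau<\infty$ such that, for every arm $i$ run under any deterministic schedule $o$, and every $t$,
\[
\tv{\operatorname{Law}(S_t(i),\widehat A_t(i))-y_{i,t}}\le\rho(L_t(o)).
\]
\end{condition}

\begin{condition}[Balanced prefixes]\label{cond:balance}
For all $n\le N$ and all $t$, $\big|\sum_{i\le n}(\act(y_{i,t})-\alpha)\big|\le b$.
\end{condition}

\begin{theorem}[Meta-theorem]\label{thm:meta}
Under Conditions~\ref{cond:recovery} and \ref{cond:balance}, Algorithm~\ref{alg:template} satisfies, for every $t\ge\tau\sqrt{N/(\beta(1-\beta))}$,
\[
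\frac1N\sum_{i\in[N]}\Big(\langle r,y_{i,t}\rangle-\E\,r(S_t(i),A_t(i))\Big)\le\varepsilon_N(\tau)+\frac{4\rsp b}{\beta N}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:meta}}
Put $w=\sqrt{\beta(1-\beta)N}$ and $\gamma=w/\tau$, so that the hypothesis on $t$ reads $t\ge N/\gamma$. Let $o(i)$ be the random schedule that Algorithm~\ref{alg:template} imposes on arm $i$, and write $L_t(i)=L_t(o(i))$. Let $K_t$ be the number of forced arms at time $t$; these are the last $K_t$ arms. Define
\[
U_t=\max\Big\{N-\gamma t,\ \max_{0\le u<t}\big(K_u-\gamma(t-u)\big)\Big\},\qquad V_t=\max\{U_t,K_t\}.
\]
Equivalently, $U_0=N$ and $U_{t+1}=V_t-\gamma$, much as in Lindley's recursion for a queue. The first $N-V_t$ arms play the role of the focus set of \cite{HXCW}. This set grows by $\gamma$ arms per step, and is cut back whenever one of its members is forced.

\paragraph{Exposing the arms one at a time.}
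Construct the system from independent random elements $\omega_1,\dots,\omega_N$, where $\omega_i$ drives the controller and the transitions of arm $i$ at all times. Let $\mathcal F_i=\sigma(\omega_1,\dots,\omega_i)$.

\begin{lemma}\label{lem:expose}
The schedule $o(i)$ is $\mathcal F_{i-1}$-measurable, and the trajectory of arm $i$ is $\mathcal F_i$-measurable. Almost surely,
\[
\tv{\operatorname{Law}(S_t(i),\widehat A_t(i)\mid\mathcal F_{i-1})-y_{i,t}}\le\rho(L_t(i)).
\]
\end{lemma}

\begin{proof}
The schedule $o(i)$ is a function of the actions of arms $1,\dots,i-1$. The states, proposals and actions of arm $i$ are functions of $o(i)$ and $\omega_i$. Both measurability claims follow by induction on $i$. Since $\omega_i$ is independent of $\mathcal F_{i-1}$, the conditional law of arm $i$ is its law when run under the fixed schedule $o(i)$. Now apply Condition~\ref{cond:recovery}.
\end{proof}

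The next lemma bounds the sum of these errors on every sample path.

\begin{lemma}\label{lem:age}
For every $t$ and every integer $0\le h\le N$, $\ \sum_{i\le N-h}\rho(L_t(i))\le(U_t-h)^++w$.
\end{lemma}

\begin{proof}
Call $k=N+1-i$ the \emph{rank} of arm $i$. The arm is forced at time $u$ exactly when $K_u\ge k$. Write $L=L_t(i)$. If $L<t$, the arm was forced at time $t-L-1$, so $U_t\ge k-\gamma(L+1)$. If $L=t$, the same inequality follows from $U_t\ge N-\gamma t$.

An arm of age at most $\ell$ therefore has rank at most $U_t+\gamma(\ell+1)$. The arms $i\le N-h$ have distinct ranks above $h$, so at most $(U_t-h)^++\gamma(\ell+1)$ of them have age at most $\ell$. Writing $\rho(L)=\sum_{\ell\ge L}(\rho(\ell)-\rho(\ell+1))$, we get
\[
\sum_{i\le N-h}\rho(L_t(i))\le\sum_{\ell\ge0}\big(\rho(\ell)-\rho(\ell+1)\big)\big((U_t-h)^++\gamma(\ell+1)\big)=(U_t-h)^++\gamma\sum_{\ell\ge0}\rho(\ell).
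\]
The last term is at most $\gamma\tau=w$.
\end{proof}

\paragraph{Understanding the reward loss.}
Whether arm $i$ is free at time $t$ is $\mathcal F_{i-1}$-measurable. By Lemma~\ref{lem:expose}, the difference $\langle r,y_{i,t}\rangle-\E[r(S_t(i),A_t(i))\mid\mathcal F_{i-1}]$ is at most $\rsp\,\rho(L_t(i))$ if the arm is free. It is at most $\rsp$ if the arm is forced. Summing over $i$ and applying Lemma~\ref{lem:age} with $h=K_t$ gives
\begin{equation}\label{eq:loss}
\sum_i\Big(\langle r,y_{i,t}\rangle-\E\,r(S_t(i),A_t(i))\Big)\le\rsp\,\E\big[K_t+(U_t-K_t)^++w\big]=\rsp(\E V_t+w).
\end{equation}

\paragraph{Bounding a single overshoot.}
We use Freedman's inequality \cite{Freedman}, in the form of \cite[Theorem~1.1]{Tropp}. Let $(Y_n)$ be a martingale with $Y_0=0$ and increments bounded by $1$ in absolute value, and let $\langle Y\rangle_n$ be the sum of the conditional variances of its first $n$ increments. Then for $x,v>0$,
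\[
\Prob\big(|Y_n|\ge x,\ \langle Y\rangle_n\le v\big)\le2\exp\Big(-\frac{x^2}{2(v+x/3)}\Big).
\]

\begin{lemma}\label{lem:overshoot}
Let $B=b+w$. For every $u\geq0$ and every integer $h$ with $\beta h\ge4B$,
\[
\Prob(U_u\le h\le K_u)\le2\exp\Big(-\frac{(\beta h-B)^2}{2w^2}\Big).
\]
\end{lemma}

\begin{proof}
Arm $1$ is always free, so we may assume $n=N-h\ge1$. Let $q_i=\E[\widehat A_u(i)\mid\mathcal F_{i-1}]$ and $Y_j=\sum_{i\le j}(\widehat A_u(i)-q_i)$. By Lemma~\ref{lem:expose}, $(Y_j)$ is a martingale. We show that the event $U_u\le h\le K_u$ makes $|Y_n|$ large while $\langle Y\rangle_n$ stays small.

Since $U_u\le h$, Lemmas~\ref{lem:expose} and \ref{lem:age} and Condition~\ref{cond:balance} give $|\sum_{i\le n}(q_i-\alpha)|\le B$. By concavity, $q(1-q)\le\alpha(1-\alpha)+(1-2\alpha)(q-\alpha)$. Hence
\[
\langle Y\rangle_n=\sum_{i\le n}q_i(1-q_i)\le\beta(1-\beta)n+B\triangleq v.
\]
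Since $K_u\ge h$, all free arms lie in $[n]$, and their proposals use up one of the two quotas. So the proposals of the first $n$ arms contain at least $\alpha N$ ones or at least $(1-\alpha)N$ zeros. Then $\sum_{i\le n}(\widehat A_u(i)-\alpha)$ is at least $\alpha h$ or at most $-(1-\alpha)h$. In both cases $|Y_n|\ge\beta h-B\triangleq x$.

Finally, $\beta(1-\beta)\ge\beta/2$ gives $v+x/3\le w^2-(\beta h-4B)/6\le w^2$. Freedman's inequality finishes the proof.
\end{proof}

\paragraph{Bounding $\E V_t$.}
Let $t\ge N/\gamma$ and $z\ge3$, and put $x=(4b+w+wz)/\beta$. Suppose $V_t\ge x$. Because $N-\gamma t\le0$, there is a first time $u\le t$ at which $K_u\ge x+\gamma(t-u)$. By minimality, $K_{u'}-\gamma(u-u')<x+\gamma(t-u)$ for all $u'<u$. Also $N-\gamma u\le\gamma(t-u)$. Therefore
\[
U_u\le h_{t-u}\le K_u,\qquad\text{where }h_\ell=\lceil x+\gamma\ell\rceil.
\]
We have $\beta h_\ell\ge4B$ and $\beta h_\ell-B\ge w(z+\beta\ell/\tau)$. A union bound over $u$ and Lemma~\ref{lem:overshoot} yield
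\begin{equation}\label{eq:tail}
\Prob(V_t\ge x)\le2e^{-z^2/2}\sum_{\ell\ge0}e^{-z\beta\ell/\tau}\le2\Big(1+\frac\tau{\beta z}\Big)e^{-z^2/2}\le\frac{2\tau}\beta e^{-z^2/2}.
\end{equation}
The last step uses $z\geq3$ and $\tau/\beta\ge2$.

Let $\lambda=\sqrt{2\ln(\tau/\beta)}$, which exceeds $1$, and let $Z=(\beta V_t-4b-w)/w$. By \eqref{eq:tail},
\[
\E Z\le\lambda+2+\int_{\lambda+2}^\infty2e^{(\lambda^2-z^2)/2}\,dz\le\lambda+2+\frac{2e^{-2\lambda-2}}{\lambda+2}\le\lambda+\frac52.
\]
Since $\beta\le\frac12$, it follows that $\E V_t+w\le(4b+w(\lambda+4))/\beta$. Substituting this in \eqref{eq:loss} and dividing by $N$ proves Theorem~\ref{thm:meta}. \qed

\begin{remark}\label{rem:countable}
The proof never uses the finiteness of $\sspa$. Theorem~\ref{thm:meta} holds as stated for countable state spaces with bounded rewards.
\end{remark}

\section{Proofs of Theorems~\ref{thm:id} and \ref{thm:lower} (Optimality gap of ID policy)}\label{sec:pf-id}

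\subsection{Proof of Theorem~\ref{thm:id}}
Take $y_{i,t}=y^*$, so that Condition~\ref{cond:balance} holds with $b=0$. Let $\rho(0)=1$ and $\rho(\ell)=\max_s\tv{P^\ell_\pibs(s,\cdot)-\mu^*}$ for $\ell\ge1$. This function is non-increasing and sums to $\tmix$.

Under a deterministic schedule with $L_t(o)=\ell$, the last $\ell$ transitions before time $t$ follow $P_\pibs$. So the law of $S_t(i)$ is within $\rho(\ell)$ of $\mu^*$. Drawing the proposal from $\pibs$ does not increase this distance, so Condition~\ref{cond:recovery} holds with $\tau=\tmix$. Since $\langle r,y^*\rangle=\rrel$, averaging Theorem~\ref{thm:meta} over $t$ gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
By exchanging the two actions, we may assume $\alpha=\beta$.

\paragraph{The instances.}
As in the examples of \cite{HXCW}, some states have a required action. Let $\phi=1$ for part (a) and $\phi=\frac12$ for part (b). There are two \emph{fragile} states $0$ and $1$, a \emph{neutral} state (omitted if $\phi=1$), and a \emph{broken} state. Let $\nu$ put mass $\phi\beta$ on state $1$, mass $\phi(1-\beta)$ on state $0$, and mass $1-\phi$ on the neutral state.
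\begin{itemize}
\item In the fragile state $a$, action $a$ earns $1$ and the next state is drawn from $\nu$. The other action earns $0$ and breaks the arm.
\item In the neutral state, both actions earn $1$ and the next state is drawn from $\nu$.
\item A broken arm earns $0$. With probability $1/\tau$ its next state is drawn from $\nu$; otherwise it stays broken.
\end{itemize}
Let $y^*$ have state marginal $\nu$, take action $a$ in state $a$, and activate the neutral state with probability $\beta$. It is feasible and earns $1$, so it is optimal and $\rrel=1$. The worst distance from $\nu$ after $\ell$ steps of $P_\pibs$ is $(1-1/\tau)^\ell$. Hence Assumption~\ref{as:unichain} holds with $\tmix=\tau$.

\paragraph{The rate at which arms break.}
Let $D_t$ be the number of broken arms at time $t$, and $Q_t$ the number of arms that break at time $t$. The reward per arm is $1-(D_t+Q_t)/N$, and
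\begin{equation}\label{eq:broken}
\E D_{t+1}=(1-1/\tau)\E D_t+\E Q_t.
\end{equation}
Put $f(k)=\E(\mathrm{Bin}(N-k,\beta)-\beta N)^+$. We claim that $\E Q_t\ge\phi\,\E f(D_t)$ for $t\ge1$, under every policy in (a) and under the ID policy in (b).

Given the set of broken arms at time $t\geq1$, the states of the other arms are i.i.d.\ with law $\nu$. In (a), at most $\beta N$ of the arms in state $1$ can be activated and the rest break, which proves the claim. In (b), the unbroken arms make i.i.d.\ Bernoulli$(\beta)$ proposals, so on average at least $f(D_t)$ of these proposals are overruled. The proposals determine which arms are overruled. Each unbroken arm is fragile with probability $\frac12$, independently of all proposals. This proves the claim in (b).

The difference $f(k)-f(k+1)=\beta\,\Prob(\mathrm{Bin}(N-k-1,\beta)\ge\beta N)$ is nonnegative and non-increasing in $k$. So the linear interpolation of $f$ is convex and non-increasing. Let $\bar D$ be the lower limit of the time averages of $\E D_t$. Averaging \eqref{eq:broken} and using Jensen's inequality gives $\bar D\ge\phi\tau f(\bar D)$. Considering the cases $\bar D\ge k$ and $\bar D<k$, we obtain for every integer $0\leq k\le N$
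\begin{equation}\label{eq:minbound}
1-R^+(\pi,\veS_0)\ge\bar D/N\ge\min\{k,\phi\tau f(k)\}/N.
\end{equation}

\paragraph{The limit.}
Let $z=\sqrt{2\ln(\phi\beta\tau)}-2$, which is positive because $\beta\tau\ge15>2e^2$. Let $w=\sqrt{\beta(1-\beta)N}$ and $k=\lfloor zw/\beta\rfloor$, and let $G$ be standard normal. By the central limit theorem and boundedness of second moments,
\[
\frac{f(k)}w\to\E(G-z)^+\ge\int_0^1\frac{x\,e^{-(z+x)^2/2}}{\sqrt{2\pi}}\,dx\ge\frac{e^{-(z+1)^2/2}}{2\sqrt{2\pi}}.
\]
Since $\phi\beta\tau=e^{(z+2)^2/2}$, we get $\phi\beta\tau\,\E(G-z)^+\ge e^{z+3/2}/(2\sqrt{2\pi})\ge z$. The right side of \eqref{eq:minbound} is therefore at least $(z-o(1))\sqrt{(1-\beta)/(\beta N)}$. It does not depend on the policy, so (a) follows.

For (b), it remains to show that $1-R^*(N,\veS_0)=o(1/\sqrt N)$. Use any policy that gives all fragile arms their required actions whenever the budget allows. At a time $t\ge1$, this fails only if more than $\beta N$ arms are in state $1$, or more than $(1-\beta)N$ are in state $0$. Each count is dominated by a binomial variable with $N$ trials whose mean is half its threshold. By Hoeffding's inequality, $\E Q_t\le2Ne^{-\beta^2N/2}$. Then \eqref{eq:broken} gives $1-R^*(N,\veS_0)\le2(\tau+1)e^{-\beta^2N/2}$. \qed

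\section{Proofs of Theorems~\ref{thm:dichotomy} and \ref{thm:wc} (Optimality gap of rendezvous policy)}\label{sec:pf-rv}

We state three lemmas, deduce the two theorems from them, and then prove the lemmas.

\subsection{Lemmas verifying the conditions; proofs of the theorems}

\begin{lemma}[Rendezvous controllers satisfy Condition~\ref{cond:recovery}]\label{lem:meet}
The rendezvous controller for a flow $y$ satisfies Condition~\ref{cond:recovery} with targets $y_t$ and $\rho=\rho_{\rm meet}$. Moreover, $\tmeet\le2|\sspa|^2p^{-|\sspa|^2}$.
\end{lemma}

\begin{lemma}[Interleaving gives Condition~\ref{cond:balance}]\label{lem:interleave}
Interleave at most $|\sspa|$ groups of arms. Let $a_1,\dots,a_N\in[0,1]$ be constant on each group and have mean $\alpha$. Then $|\sum_{i\le n}(a_i-\alpha)|\le|\sspa|/2$ for all $n$.
\end{lemma}

\begin{lemma}[Steering]\label{lem:steer}
Under Assumption~\ref{as:transient}, $R^*(N,\veS_0)\le\rsteer+\rsp/N$. If the steering stage is run, then
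\[
\E\,g(M)\ge\rsteer-\rsp\bigg(\frac1N+\frac{5H(|\sspa|+2\sqrt N)}{\beta N}+\frac12\sqrt{\frac{|\sspa|}N}\bigg).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
During Line~\ref{ln:entry} of Algorithm~\ref{alg:rv}, each arm is activated with probability $\alpha$ independently of the past. Its transition matrix then has the same positive entries as $\bar P$. So Line~\ref{ln:entry} ends almost surely.

Condition on the history up to its end. Every assigned flow activates with probability $\alpha$ at all times, so Condition~\ref{cond:balance} holds with $b=0$. By Lemma~\ref{lem:meet} and Theorem~\ref{thm:meta}, the lower limit of the conditional average reward is at least
\[
\sum_cM(c)g(\delta_c)-\varepsilon_N(\tmeet)\ge\rcell-\varepsilon_N(\tmeet).
\]
Rewards are bounded, so Fatou's lemma removes the conditioning. This proves the first inequality, and the second is trivial. For the third, start all arms in a cell $c$ with $g(\delta_c)=\rcell$ and apply Lemma~\ref{lem:g}(c). The dichotomy follows because $\rcell\le\rrel$.
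\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wc}]
Again condition on the history up to the end of Line~\ref{ln:entry}. The targets of the arms now average to $\sum_cM(c)y^c_t=y_t$, where $y$ is an optimal plan for $M$. By Lemma~\ref{lem:interleave}, Condition~\ref{cond:balance} holds with $b=|\sspa|/2$. Lemma~\ref{lem:meet}, Theorem~\ref{thm:meta} and Fatou's lemma give
\begin{equation}\label{eq:tuned}
R^-(\pi,\veS_0)\ge\E\,g(M)-\varepsilon_N(\tmeet)-\frac{2\rsp|\sspa|}{\beta N}.
\end{equation}
If all arms start in the core, then $M$ is their initial cell distribution, and $R^*(N,\veS_0)\le g(M)$ by Lemma~\ref{lem:g}(c). This proves (a), and also (b) for such $\veS_0$. For all other $\veS_0$, (b) follows from \eqref{eq:tuned} and Lemma~\ref{lem:steer}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:meet}}
Fix a deterministic schedule. In both branches of the controller's third step, the conditional law of $\widetilde S_{t+1}$ given the past is $P(\widetilde S_t,\widetilde A_t,\cdot)$. So $(\widetilde S_t,\widetilde A_t)$ has law $y_t$ for all $t$. When $S_t=\widetilde S_t$, we have $(S_t,\widehat A_t)=(\widetilde S_t,\widetilde A_t)$. It therefore suffices to show that $\Prob(S_t\ne\widetilde S_t)\le\rho_{\rm meet}(\ell)$, where $\ell=L_t(o)$.

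The real and simulated arms always lie in the same cell. During the $\ell$ free steps before time $t$, they stay together once they have met. Until they meet, they have the same joint law as two independent chains, one with matrix $\bar P$ and one following $\pi^y$. Condition on the two states at time $t-\ell$ and on the whole path of the second chain. The probability of not meeting is then at most $\rho_{\rm meet}(\ell)$ by definition. Clearly $\rho_{\rm meet}$ is non-increasing.

To bound $\tmeet$, consider a recurrent class of $\bar P$ with period $d_0$. Let $c_0$ be its smallest cell, so $d_0|c_0|\le|\sspa|$. The restriction of $\bar P^{d_0}$ to $c_0$ is primitive. By Wielandt's theorem \cite[Section~8.5]{HJ}, the $k$-th power of a primitive $n\times n$ matrix is positive for all $k\ge(n-1)^2+1$. So the chain moves between any two given states of $c_0$ in exactly $d_0|c_0|^2\le|\sspa|^2$ steps with probability at least $p^{|\sspa|^2}$.

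From any cell of the class, the chain reaches $c_0$ after a deterministic time less than $d_0$. Thus, in each block of $2|\sspa|^2$ steps, it hits the target with conditional probability at least $p^{|\sspa|^2}$. Summing the resulting geometric series gives the bound. \qed

\subsection{Proof of Lemma~\ref{lem:interleave}}
Let group $j$ have size $N_j$ and common value $a^{(j)}$, and let $n_j$ of its members be among the first $n\geq1$ arms. If $x$ is the key of arm $n$, then $|n_j-xN_j|\le\frac12$ for every $j$. Since $\sum_jN_j(a^{(j)}-\alpha)=0$,
\[
\Big|\sum_jn_j(a^{(j)}-\alpha)\Big|=\Big|\sum_j(n_j-xN_j)(a^{(j)}-\alpha)\Big|\le\frac{|\sspa|}2.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:steer}}
\paragraph{Step 1: the upper bound.}
Under any policy, the expected empirical state-action distributions form a feasible flow for \eqref{eq:steer}. So $g(m[\E X_T])\le\rsteer$. An arm is outside the core at time $jH$ with probability at most $2^{-j}$. Hence $m_\infty$ sums to one, and $\E X_T$ has mass at least $1-1/N$ on the core. Both $m_\infty(c)$ and $m[\E X_T](c)$ are at least $\E X_T(c)$, so $\tv{m_\infty-m[\E X_T]}\le1/N$. Now apply Lemma~\ref{lem:g}(b) and (c).

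\paragraph{Step 2: comparison with arms that are never forced.}
Give each arm a copy that has the same initial state and private randomness but is always free. The copies are independent, and their state-action laws at time $t$ average to the optimal $y_t$ of \eqref{eq:steer}. If $X^\circ_T$ is their empirical state distribution at time $T$, then $X_T^\circ(s)$ has mean $x_T(s)$ and variance at most $x_T(s)/N$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:copies}
\E\tv{X_T^\circ-x_T}\le\tfrac12\sqrt{|\sspa|/N}.
\end{equation}

Fix an arm $i$ of rank $k=N+1-i$, and put $z_k=(\beta k-|\sspa|/2)^+/\sqrt N$. For $t<T$, let $E_t$ be the event that the actions of the first $i-1$ copies at time $t$ contain at least $\alpha N$ ones or at least $(1-\alpha)N$ zeros. On $E_t$, the number of ones differs from $\alpha(i-1)$ by at least $\beta k$. By Lemma~\ref{lem:interleave}, its mean differs from $\alpha(i-1)$ by at most $|\sspa|/2$. Hoeffding's inequality gives $\Prob(E_t)\le2e^{-2z_k^2}$. If none of $E_0,\dots,E_{u-1}$ occurs, then by induction on time, arms $1,\dots,i$ are free before time $u$ and have the same states as their copies at time $u$.

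\paragraph{Step 3: counting arms in the wrong cell.}
Call arm $i$ \emph{matched} if it and its copy are in the same cell at time $T$. This holds if they share a state of the core at some time $u\le T$. Take $u=H\min\{\lceil z_k\rceil,\lceil\log_2N\rceil\}$. The copy is outside the core at time $u$ with probability at most $2^{-z_k}+1/N$. Therefore
\[
\Prob(i\text{ is unmatched})\le\frac1N+2^{-z_k}+2H(z_k+1)e^{-2z_k^2}\le\frac1N+5H\,2^{-z_k},
\]
where we used $(z+1)e^{-2z^2}\le e^{1/2-z}\le2\cdot2^{-z}$. Comparison with an integral gives $\sum_{k\geq1}2^{-z_k}\le(|\sspa|+2\sqrt N)/\beta$. So the expected number of unmatched arms is at most $1+5H(|\sspa|+2\sqrt N)/\beta$.

Both $T$ and the end of Line~\ref{ln:entry} are multiples of $d$. Hence $\tv{M-m[X_T^\circ]}$ is at most the fraction of unmatched arms. The map $x\mapsto m[x]$ does not increase total variation distance, and $g(m[x_T])=\rsteer$. Combining these facts with \eqref{eq:copies} and Lemma~\ref{lem:g}(b) completes the proof. \qed

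\section{Conclusion and discussions}\label{sec:conclusion}

Weak communication is enough for an $O(1/\sqrt N)$ optimality gap. The same rate holds for every finite MDP whose LP value is asymptotically attainable from all initial states. Under the aperiodic unichain assumption, slow mixing costs a factor of order $\sqrt{\log\tmix}$ in the worst case, and the number of states costs nothing.

Several questions remain. We give no optimality guarantee when three things happen together: $\rcell<\rrel$, Assumption~\ref{as:transient} fails, and some arms start outside the core. Appendix~\ref{app:hard} shows that the optimal reward is NP-hard to approximate on such instances. Theorems~\ref{thm:id} and \ref{thm:lower} differ in how $\beta$ enters the logarithm. Finally, Theorem~\ref{thm:lower} limits the LP benchmark and the ID policy, but it does not rule out a simple policy that comes closer to $R^*(N,\veS_0)$.

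\appendix

\section{Supplementary proofs}\label{app:g}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
(a) Fix a cell $c$ and a $d$-periodic sequence $q=(q_t)$ in $[0,1]$. Activate an arm with probability $q_t$ at time $t$, regardless of its state. The resulting $d$-step kernel maps $c$ into itself, so it has an invariant distribution on $c$. Starting from it gives a $d$-periodic flow $\eta^{c,q}$ with $\eta_0^{c,q}(c)=1$ and $\act(\eta_t^{c,q})=q_t$. For $q\equiv\alpha$, the mixture $\sum_cm(c)\eta^{c,q}$ is a plan for $m$. The time average of any plan is feasible for \eqref{eq:lp}, so $g(m)\le\rrel$.

(b) Let $y$ be an optimal plan for $m$. Put $\delta=\tv{m-m'}$, which we may assume positive, and $u(c)=\min\{m(c),m'(c)\}$. Since $m-u$ is nonnegative with total mass $\delta$, the number $a_t=\sum_cu(c)\act(y^c_t)$ lies in $[\alpha-\delta,\alpha]$. Set $q_t=(\alpha-a_t)/\delta\in[0,1]$. Then
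\[
y'=\sum_cu(c)y^c+\sum_c\big(m'(c)-u(c)\big)\eta^{c,q}
\]
is a plan for $m'$ with $\tv{y'_t-y_t}\le\delta$ for all $t$. Hence $g(m')\ge g(m)-\rsp\delta$. The reverse inequality follows by symmetry.

(c) The limits exist because $X_{kd}(c)$ is non-decreasing in $k$. Let $Y_t$ be the expected empirical state-action distribution at time $t$. Then $(Y_t)$ is a flow with $\act(Y_t)=\alpha$. Rewards are bounded, so $R^+(\pi,\veS_0)$ is approached along a sequence of horizons of the form $Kd$. Pass to a subsequence along which $\frac1K\sum_{k<K}Y_{kd+t}$ converges for each $t<d$. Replacing $t$ by $t+d$ changes this average by $O(1/K)$. So the limits exist for all $t$ and are $d$-periodic. They form a plan for $m_\infty$ with value $R^+(\pi,\veS_0)$.

(d) Let $d_0\le|\sspa|$ be the period of the class containing $c$. Shifting a plan for $\delta_c$ by a multiple of $d_0$ gives another plan for $\delta_c$ with the same value. The average of these shifts has period $d_0$, so it suffices to optimize over plans of period $d_0$.
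\end{proof}

\paragraph{Existence of $H$ under Assumption~\ref{as:transient}.}
Let $B_0$ be the core. Obtain $B_{j+1}$ from $B_j$ by adding every state from which both actions reach $B_j$ in one step with positive probability. Suppose this process stops at a set $B\ne\sspa$. Then each state outside $B$ has an action that keeps the arm outside $B$. A stationary policy using these actions has a recurrent state outside the core, which contradicts the assumption. So $B_{|\sspa|}=\sspa$. Whatever its actions, an arm therefore enters the core within $|\sspa|$ steps with probability at least $p_0^{|\sspa|}$, where $p_0$ is the smallest positive entry of $P$. Any sufficiently large multiple of $d$ serves as $H$.

\section{Proof of Theorem~\ref{thm:wcmdp} (Inequality budget constraints)}\label{app:wcmdp}

The Steinitz lemma, in the form of \cite{GS}, concerns vectors of norm at most $1$ in a $J$-dimensional normed space that sum to zero. It states that they can be ordered so that every partial sum has norm at most $J$. Apply it, in the maximum norm, to the vectors $(\langle\kappa_{i,j},y^*_i\rangle)_{j\in[J]}$ minus their mean over $i$. The $j$-th coordinate of this mean is at most $\alpha_j$, so \eqref{eq:steinitz} follows.

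The arms may have different mixing profiles $\rho_i$, defined as in Section~\ref{sec:pf-id}, so we first find a common one. Each $\rho_i$ is non-increasing with sum at most $\tau$, so $\rho_i(\ell)\le\tau/(\ell+1)$. Thus each arm has $t_{\rm mix}\le\lfloor4\tau\rfloor$. Condition~\ref{cond:recovery} therefore holds with targets $y_i^*$ and $\rho(\ell)=2^{-\lfloor\ell/\lfloor4\tau\rfloor\rfloor}$, whose sum is at most $8\tau$.

We follow Section~\ref{sec:meta} with $w=\sqrt N/2$ and $\gamma=w/(8\tau)$. The forced arms are again the last $K_t$ arms, and the schedule of an arm again depends only on the arms before it. So Lemmas~\ref{lem:expose} and \ref{lem:age} and inequality \eqref{eq:loss} hold with the same proofs.

To replace Lemma~\ref{lem:overshoot}, let $B=1+J+w$, let $h\le N$ be an integer with $\beta h\ge B$, and put $n=N-h$. Suppose $U_u\le h\le K_u$. For some $j$, the proposals of the first $n$ arms then have total type-$j$ cost above $\alpha_jN-1$. By Lemmas~\ref{lem:expose} and \ref{lem:age} and by \eqref{eq:steinitz}, the conditional means of these costs sum to at most $\alpha_jn+J+w$. So the martingale of centered costs exceeds $\beta h-B$. Its increments lie in predictable intervals of length $1$. The Azuma--Hoeffding inequality and a union bound over $j$ give
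\[
\Prob(U_u\le h\le K_u)\le J\exp\big(-2(\beta h-B)^2/N\big)=J\exp\big(-(\beta h-B)^2/(2w^2)\big).
\]

Let $t\ge N/\gamma$, $Z=(\beta V_t-B)/w$ and $\lambda=\sqrt{2\ln(J\tau/\beta)}$. For $z\ge2$, the first-crossing argument behind \eqref{eq:tail} gives
\[
\Prob(Z\ge z)\le J\Big(1+\frac{8\tau}{\beta z}\Big)e^{-z^2/2}\le5e^{(\lambda^2-z^2)/2}.
\]
Integrating from $\lambda+2$ yields $\E Z\le\lambda+2+\frac52e^{-2}\le\lambda+3$. Since $\beta\le1$, we get $\E V_t+w\le(1+J+w(\lambda+5))/\beta$. The targets earn the LP value, so \eqref{eq:loss} proves the theorem. \qed

\section{Discussion of Assumption~\ref{as:transient}}\label{app:hard}

The reduction below uses cycles of coprime lengths, a device of Stockmeyer and Meyer \cite{SM}.

\begin{proposition}
Let $\alpha=9/10$. Given an MDP and a rational initial distribution $X_0$, it is NP-hard to distinguish the case where $R^*(N,\veS_0)=1$ for all admissible $N$ from the case where $R^*(N,\veS_0)\le9/10$ for all admissible $N$. Here $N$ is admissible if $\alpha N$ and $NX_0$ are integral.
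\end{proposition}

\begin{proof}
By \cite{Hastad}, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which no assignment satisfies more than $9/10$ of the clauses. Let $p_v$ be the $v$-th prime, and call variable $v$ true at time $t$ if $p_v$ divides $t$. By the Chinese remainder theorem, every assignment occurs at some time.

For each clause, on variables $u,v,w$, create a cycle of $p_up_vp_w$ states. The position $t\bmod p_up_vp_w$ determines whether the clause is satisfied at time $t$. An arm on a cycle earns $1$ and advances by one position, except that action $0$ at a satisfying position sends it to an absorbing state with reward $0$. Start equally many arms at position $0$ of each cycle. The instance has polynomial size.

If no assignment satisfies more than $9/10$ of the clauses, all arms at satisfying positions can always be activated, so $R^*=1$. If the formula is satisfiable, then at some time every surviving arm is at a satisfying position. At most $9N/10$ arms survive that step, so $R^*\le9/10$.
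\end{proof}

Hence, unless $\mathrm P=\mathrm{NP}$, no relaxation computable in polynomial time is asymptotically tight for all MDPs and initial distributions.

\end{document}
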